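# On the Limits of Nested and Nearly Nested Model Averaging in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ando and Komaki derived asymptotically optimal weights for a given list of least-squares models. We determine how much weighting can achieve in terms of one combinatorial parameter of the list, its star number $s$. Nested lists have $s=1$. Assume independent standard Gaussian features, $p\le n-2$, and coefficients of equal magnitude. We measure an estimator by its normalized gain in inverse prediction error over full least squares, and write $g$ for the gain given by the asymptotic formula for optimally tuned ridge regression. The best gain available with star number at most $s$ and deterministic real weights lies between $1/6$ and $5$ times $s\log(1+g/s)$, at every sample size and signal-to-noise ratio (SNR). For nested models we obtain the exact optimum for every coefficient vector $\beta$. For equal magnitudes, when $p/n\to1$ and then $\mathrm{SNR}\to\infty$, this optimum is asymptotic to $2\|\beta\|^2/\log\mathrm{SNR}$, while ridge attains $\|\beta\|^2/\sqrt{\mathrm{SNR}}$. In that limit, an example built from nearly nested models shows that the constant in our lower bound is optimal as $s\to\infty$. We also prove a logarithmic barrier for the limiting risk formula of Ando and Komaki when $p$ slightly exceeds $n$.

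## 1 Introduction

Model averaging involves two choices: the candidate models and their weights. Ando and Komaki (2023) settled the second choice in the proportional regime, by computing the limiting out-of-sample risk of overlapping least-squares models and minimizing it. This paper asks how far the resulting risk can be lowered by adding candidates while keeping the structure, such as nesting, that makes a list manageable.

Consider the linear model
$$y=X\beta+\varepsilon,\qquad X\in\mathbb R^{n\times p}.$$
For $S\subseteq[p]=\{1,\dots,p\}$, let $\hat\beta_S$ equal $X_S^+y$ on $S$ and zero elsewhere. Given a family $\mathcal S$ of feature sets and real weights summing to one, put
$$\hat\beta_w=\sum_{S\in\mathcal S}w_S\hat\beta_S,\qquad P(w)=\sigma^2+\mathbb E\|\hat\beta_w-\beta\|^2 .$$
For isotropic features and noise variance $\sigma^2$, $P(w)$ is the mean squared error in predicting a new response. The family and the weights are deterministic unless stated otherwise.

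Call a set $B$ of features a *star* if, for each $j\in B$, some $S\in\mathcal S$ contains $B\setminus\{j\}$ and omits $j$. The *star number* of $\mathcal S$ is the largest size of a star. It is small for many common lists:

- It is at most $1$ exactly when the models are nested, that is, form a chain.
- It is at most $2$ for models built on disjoint groups of features.
- It is at most $k$ for a union of $k$ chains.
- It is at most $k$ if the features form $k$ ordered groups and each model takes an initial segment of every group. With equal groups this list has $(1+p/k)^k$ models.

### 1.1 Contribution

The following statements assume isotropic Gaussian features and $p\le n-2$.

**Exact optimum for nested models.** For every $\beta$, the smallest prediction error of a nested average is an explicit harmonic mean. Even when the features are perfectly ordered, it can exceed the error of ridge regression by an unbounded factor as $p/n$ approaches one. We find the worst-case factor to first order.

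**A lower bound for all families, with matching examples.** For coefficients of equal magnitude, the star number determines the best attainable gain up to absolute constants. The bound is nonasymptotic, and it allows any number of models and weights of either sign. At the interpolation threshold and high SNR, its leading constant is optimal as the star number grows.

Sections 2.4 and 2.5 extend the lower bound, under the conditions stated there, to sample subsets, data-driven weights and $p>n$.

### 1.2 Framework

**Assumption 1 (Gaussian model).** The entries of $X$ are independent $N(0,1)$ variables, $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$, $\sigma>0$, and $1\le p\le n-2$.

**Assumption 2 (Flat signal).** $\beta_j^2=r^2/p$ for all $j$, where $r>0$.

Assumption 2 represents the whole sphere $\|\beta\|=r$. By Lemma A.1, $P(w)$ is affine in $(\beta_j^2)$. Its value at a flat signal is therefore its average over the sphere, and is at most its worst-case value. Relabelling the features at random attains this value for every $\beta$ on the sphere.

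We use the notation
$$N=n-1,\quad \gamma=\frac pN,\quad \delta=1-\gamma,\quad \mathrm{SNR}=\frac{r^2}{\sigma^2},\quad \rho=\frac{r^2}{\gamma},\quad \lambda=\frac{\sigma^2}{\rho}.$$
Full least squares has prediction error $\sigma^2/\delta$. The *gain* of an estimator with prediction error $P$ is
$$\rho\Big(\frac1P-\frac{\delta}{\sigma^2}\Big)=\frac\rho P-\frac\delta\lambda .$$
For an integer $s\ge1$, let $G_s$ be the supremum of the gain under Assumption 2, over all families with star number at most $s$ and all weights. Adding the empty model keeps the star number at most $s$. Hence dropping the constraint $\sum w_S=1$ would not change $G_s$.

Let $g$ be the positive root of
$$g(\delta+\lambda+\lambda g)=\gamma,\qquad\text{equivalently}\qquad (1+g)(\delta+\lambda g)=1. \tag{1}$$
When $p/n$ converges and $r,\sigma$ are fixed, the prediction error of optimally tuned ridge regression converges to the limit of $\sigma^2(1+g)$ (Dicker, 2016; Dobriban and Wager, 2018). By (1), the corresponding gain is $g$. We use this cited fact only to interpret $g$.

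### 1.3 Related works

**Risk formulas.** The error of a single Gaussian regression is classical (Breiman and Freedman, 1983). LeJeune et al. (2020) computed pairwise terms for least-squares ensembles, and Ando and Komaki (2023) obtained their limits for general overlaps on both sides of the threshold. Our starting formula, Lemma A.1, belongs to this line of work, and we include its proof. Large ensembles of random subsets reach the ridge risk (LeJeune et al., 2020; Patil et al., 2023). Our bounds show which restrictions on the subsets prevent this.

**Nested and non-nested averaging.** Hansen (2007) introduced Mallows weights for nested models, Hansen and Racine (2012) introduced jackknife weights, and Ando and Li (2014) averaged disjoint groups. Peng and Yang (2022) and Cui and Yang (2026) compare averaging with selection. Peng (2023) identifies optimal nested averaging with the best monotone linear shrinkage in a sequence model. These comparisons concern in-sample loss.

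**Averaging and double descent.** Ruben and Pehlevan (2023) soften the double-descent peak by mixing model sizes. The closest recent work is Chen et al. (2026). They derive the limiting risk matrix of nested models and give weights that flatten the peak in their examples. We minimize the finite-sample nested risk exactly and bound what any choice of weights can do. We are not aware of an earlier risk bound for model averaging in terms of the star number.

**Borrowed tools.** The star number is due to Hanneke and Yang (2015), and ours is their quantity centred at the full model. Lemma A.3 is a standard leave-one-out argument (Gärtner and Welzl, 2001; Hanneke, 2016). The union bound in Section A.5 is the sample compression argument (Floyd and Warmuth, 1995). Lemma A.2 generalizes the min-wise hashing representation of the Jaccard index (Broder, 1997).

### 1.4 Outline

Section 2 states the results, Section 3 evaluates them numerically, and Section 4 lists what remains open. The Appendix contains the proofs.

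## 2 Main results

### 2.1 Optimal prediction error: nested case

Put
$$v_j=\sigma^2+\sum_{l>j}\beta_l^2,\qquad D_j=v_j+(n-j)\beta_j^2\quad(1\le j\le p),\qquad D_{p+1}=\sigma^2 .$$

**Theorem 2.1.** *Under Assumption 1, let $\beta$ be arbitrary, let $0\le j_0\le p$, and let $\mathcal S=\{[j]:j_0\le j\le p\}$. The minimum $P^*$ of $P(w)$ satisfies*
$$\frac1{P^*}=\frac{\delta}{\sigma^2}+\frac1N\sum_{j=j_0+1}^p\frac1{D_j}. \tag{2}$$
*It is attained by $w_{[j]}=P^*(1-j/N)(D_{j+1}^{-1}-D_j^{-1})$, where $D_{j_0}^{-1}$ is read as zero. These weights are nonnegative if $|\beta_1|\ge\dots\ge|\beta_p|$.*

For $j_0=0$, $P^*$ is the harmonic mean of $D_1,\dots,D_p$ and $N-p$ copies of $\sigma^2$. Nested predictions are invariant under Gram–Schmidt orthogonalization of the features. Hence (2) also gives the optimal prediction error for any positive definite feature covariance, with $\beta_j^2$ replaced by the drop in population residual variance at step $j$.

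**Corollary 2.2.** *Under Assumption 1, take $j_0=0$. Among signals with $\|\beta\|=r$ and nonincreasing magnitudes, $P^*$ is largest for the flat signal. Its gain there is*
$$G_1=\sum_{l=1}^p\frac1{N(\delta+\lambda)+2l-1}\ \longrightarrow\ \frac12\log\Big(1+\frac{2\gamma}{\delta+\lambda}\Big), \tag{3}$$
*where the limit is taken with $r,\sigma$ fixed and $p/n\to\gamma\in(0,1]$. The supremum over SNR of the limiting ratio between this worst-case error and the ridge error is*
$$\frac{1+o(1)}{\sqrt{2\delta\log(1/\delta)}}\qquad\text{as }\delta\downarrow0 .$$

### 2.2 Optimal prediction error: general families

**Theorem 2.3.** *Under Assumptions 1 and 2, for every $s\ge1$,*
$$G_s\le\min\Big\{g,\ \ 2s+s\log\Big(1+\frac1{s(\delta+s\lambda)}\Big)\Big\}.$$

This upper bound on the gain is a lower bound on the prediction error. The next result gives the example.

**Theorem 2.4.** *Under Assumptions 1 and 2, let $1\le k\le p$ and $b=\lfloor p/k\rfloor$. Choose $k$ disjoint ordered blocks of $b$ features. Consider the models obtained from $[p]$ by deleting a final segment of one block. This family has star number at most $k$, and some nonnegative weights on it have gain at least*
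$$\sum_{l=1}^b\frac{k}{N(\delta+k\lambda)+2l-1}. \tag{4}$$

**Corollary 2.5.** *Under Assumptions 1 and 2, for every $s\ge1$,*
$$\frac16\,s\log\Big(1+\frac gs\Big)\ \le\ G_s\ \le\ 5\,s\log\Big(1+\frac gs\Big).$$

Thus nested averaging recovers only the logarithm of the gain of ridge regression, up to constants. When $g$ is large, recovering a fixed fraction of it requires a star number of order $g$, however many models are used.

### 2.3 Optimal prediction error: nearly nested case

Let $p/n\to1$ with $p\le n-2$, keeping $r$ and $\sigma$ fixed. Then $\delta/\lambda\to0$, so the gain is $r^2/P+o(1)$. Define
$$\underline c_s=\liminf_{\mathrm{SNR}\to\infty}\liminf_{n\to\infty}\frac{G_s}{\log\mathrm{SNR}},$$
and define $\overline c_s$ in the same way with upper limits.

**Theorem 2.6.** *Under Assumptions 1 and 2, $\underline c_1=\overline c_1=1/2$, and for every $s\ge1$,*
$$\max\{s/2,\ (\sqrt s-1)^2\}\le\underline c_s\le\overline c_s\le s .$$
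*The bound $(\sqrt s-1)^2$ is achieved with real weights on*
$$\mathcal N_s=\{[j]\cup A:\ 0\le j\le p,\ A\subseteq[p],\ |A|\le s-1\}.$$

In this limit the best nested error is asymptotic to $2r^2/\log\mathrm{SNR}$. By (1), the ridge error is asymptotic to $r^2/\sqrt{\mathrm{SNR}}$.

Every model in $\mathcal N_s$ differs from a nested model by fewer than $s$ features. The two therefore have the same limiting size and overlap ratios. Even so, $\mathcal N_s$ lowers the error by a factor of about $2s$ when $s$ is large. A limit taken with a fixed number of models cannot detect this effect.

### 2.4 Sample subsets and data-driven weights

**Proposition 2.7.** *Suppose that Assumption 1 holds.*

*(a) Fit model $i$ using features $S_i$ and a deterministic set $T_i$ of samples, where $|T_i|\ge|S_i|+2$. For any deterministic weights, the prediction error is at least that obtained by using all samples in every model.*

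*(b) Let $p/n$ converge to a limit below one, with $\|\beta\|$, $\sigma$, $s$ and $M$ fixed. For deterministic families with star number at most $s$,*
$$\sup_{\sum w_S=1,\ \|w\|_1\le M}\big|\sigma^2+\|\hat\beta_w-\beta\|^2-P(w)\big|\to0\quad\text{in probability}.$$

By (b), the lower bounds hold asymptotically for all data-driven weights in the simplex, including Mallows and jackknife weights. Some restriction on data-driven weights is necessary, because the nested fits almost surely span $\mathbb R^p$.

### 2.5 Limiting prediction error: overparametrized case

In this subsection only, let $\gamma=p/n>1$. Assume that no candidate has exactly $n$ features, and put $\mu_S=\max(1,|S|/n)$. Define
$$\bar P(w)=\sum_{S,S'}w_Sw_{S'}\,\frac{\sigma^2+\sum_j\beta_j^2\,(1-\mathbf 1_S(j)/\mu_S)(1-\mathbf 1_{S'}(j)/\mu_{S'})}{1-\gamma|S\cap S'|/(p\,\mu_S\mu_{S'})}. \tag{5}$$
This is $\sigma^2+w^\top H_{\rm mis}w$ from Theorem 2.3 of Ando and Komaki (2023), with all samples used and with finite ratios in place of their limits. Their theorem identifies the limit of (5) with the limiting prediction error, for a fixed number of models with converging size, overlap and signal fractions. The following statement concerns (5) itself.

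**Theorem 2.8.** *There is an absolute constant $C$ such that, under Assumption 2, every such family with star number at most $s$ and all weights summing to one satisfy*
$$\frac{r^2}{\bar P(w)}\le C\Big\{(\gamma-1)\,\mathrm{SNR}+s\log\Big(e+\frac{\mathrm{SNR}}{s^2}\Big)\Big\}.$$

At high SNR, the barrier of order $r^2/(s\log\mathrm{SNR})$ therefore persists for $\gamma-1\le(\log\mathrm{SNR})/\mathrm{SNR}$, even with interpolating candidates.

## 3 Numerical illustration

The table gives $P/r^2$ for a flat signal in the limit $p/n\to1$. The entries are evaluations of (1), (3), Theorem 2.3 and (4). No simulation is involved.

| SNR | Ridge | Best nested average | Lower bound, $s=4$ | Upper bound from four chains |
|---|---|---|---|---|
| $10^2$ | 0.105 | 0.377 | 0.105 | 0.193 |
| $10^4$ | 0.0101 | 0.202 | 0.0296 | 0.0702 |
| $10^6$ | 0.00100 | 0.138 | 0.0191 | 0.0427 |

At $\mathrm{SNR}=100$, the best nested average already has about 3.6 times the error of ridge. Dividing the noise variance by a further $10^4$ improves it by less than a factor of three.

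## 4 Conclusion

For isotropic Gaussian features, flat signals and $p\le n-2$, the star number determines the best gain of model averaging up to absolute constants. Near the interpolation threshold, a bounded star number permits only logarithmic improvement as the noise decreases.

We have not determined the exact leading constant for fixed $s\ge2$. For $p>n$ we proved only a lower bound, and only for formula (5). Correlated features are covered only in the nested case, and families selected from the data are not covered.

## A Appendix

Standard facts are collected in Section A.6, and Lemmas A.1–A.3 are proved in Section A.7. Throughout, $J_1,J_2,\dots$ are independent and uniform on $[p]$.

### A.1 Proofs of Theorem 2.1 and Corollary 2.2

*Proof of Theorem 2.1.* Put $t_j=1-j/N$ and $a_j=v_jt_j$. By Lemma A.1, the coefficient of $w_{[j]}w_{[l]}$ in $P(w)$ is $a_{\max(j,l)}/(t_jt_l)$. Direct calculation gives
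$$a_{j-1}-a_j=D_j/N,\qquad a_p=\sigma^2\delta,\qquad t_j=\delta+(p-j)/N .$$
Make the invertible change of variables $u_i=\sum_{j_0\le j<i}w_{[j]}/t_j$, for $j_0<i\le p+1$. Then
$$P(w)=\frac1N\sum_{i=j_0+1}^pD_iu_i^2+\delta\sigma^2u_{p+1}^2,\qquad \sum_jw_{[j]}=\frac1N\sum_{i=j_0+1}^pu_i+\delta u_{p+1}.$$
The Cauchy–Schwarz inequality gives (2), with equality when $u_i=P^*/D_i$. Inverting the change of variables gives the stated weights. For nonincreasing magnitudes, with $\beta_{p+1}=0$,
$$D_j-D_{j+1}=(n-j)\beta_j^2-(n-j-2)\beta_{j+1}^2\ge0,$$
so the weights are nonnegative. ∎

*Proof of Corollary 2.2.* Telescoping gives
$$\sum_{j=k+1}^pD_j=(N-k)v_k-(N-p)\sigma^2 .$$
Among ordered signals of norm $r$, $v_0$ is fixed and each $v_k$ is largest for the flat signal. Hence the nonincreasing sequence $(D_j)_{j\le p}$ majorizes its flat counterpart. By Karamata's inequality, $\sum1/D_j$ is smallest for the flat signal.

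For that signal, $D_{p+1-l}=\sigma^2+(\rho/N)(N-p+2l-1)$. Every chain extends to a maximal chain, and all maximal chains are equivalent under Assumption 2. This gives the sum in (3), and its limit is a Riemann integral.

Let $G$ denote that limit and put $\ell=\log(1/\delta)$. The ratio of errors is $(\delta/\lambda+g)/(\delta/\lambda+G)$. By (1), $g\le\min(\lambda^{-1/2},\lambda^{-1})$. As $\delta\to0$, there are three ranges.

- If $\lambda\le\delta\ell$, then $G\ge(1-o(1))\ell/2$ uniformly. Thus $\delta/\lambda+G\ge(1-o(1))\sqrt{2\delta\ell/\lambda}$, and the ratio is at most $(1+o(1))(2\delta\ell)^{-1/2}$.
- If $\delta\ell<\lambda\le\sqrt\delta$, then $g/G=O((\delta\ell)^{-1/2}/\ell)$.
- If $\lambda>\sqrt\delta$, then $G\ge c\min(1,1/\lambda)$ for an absolute $c>0$, so $g/G=O(\delta^{-1/4})$.

In the last two ranges the ratio is at most $1+g/G=o((\delta\ell)^{-1/2})$. Finally, at $\lambda=2\delta/\ell$ we have $g\sim\lambda^{-1/2}$ and $\delta/\lambda+G\sim\ell$, so the bound is attained. ∎

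### A.2 Proofs of Theorems 2.3 and 2.4 and Corollary 2.5

#### A.2.1 Proof sketch for Theorem 2.3

Draw features at random, and discard a model as soon as a feature that it omits is drawn. The total weight of the surviving models starts at one. The prediction error charges for the square of this weight and for the squares of its jumps. A small star number makes jumps rare, so the weight must either decay slowly or make large jumps.

#### A.2.2 Detailed proofs

*Proof of Theorem 2.3.* Let $W_k=\sum_Sw_S\mathbf 1\{J_1,\dots,J_k\in S\}$ and $m_k=\mathbb EW_k$, so that $m_0=1$. Lemmas A.1 and A.2 give
$$P(w)=\sum_{k\ge0}\gamma^k\,\mathbb E\big[\sigma^2W_k^2+r^2(W_k-W_{k+1})^2\big]. \tag{6}$$
By Lemma A.3, $\Pr(W_k\ne W_{k+1})\le\pi_k:=\min\{1,s/(k+1)\}$. Therefore $(m_k-m_{k+1})^2\le\pi_k\mathbb E(W_k-W_{k+1})^2$, and
$$P(w)\ge\sum_{k\ge0}\gamma^k\Big[\sigma^2m_k^2+\frac{\gamma\rho}{\pi_k}(m_k-m_{k+1})^2\Big].$$
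Fix $\theta\in(0,\gamma]$ and put $q=\theta^2/\gamma\le\theta$. Since $(m_k)$ is bounded, telescoping gives
$$1=\sum_{k\ge0}\big[(1-\theta)\theta^km_k+\theta^{k+1}(m_k-m_{k+1})\big].$$
The Cauchy–Schwarz inequality now yields
$$\frac\rho{P(w)}\le\frac{(1-\theta)^2}{\lambda(1-q)}+\sum_{k\ge1}q^k\min\{1,s/k\}. \tag{7}$$

First put $z=\delta/\lambda+g$ and $\theta=\gamma-\lambda g$. By (1), $\theta=\gamma z/(1+z)$ and $1-\theta=\lambda z$. Hence $q=\theta z/(1+z)$, and the right side of (7) is at most
$$\frac{z(1-\theta)+q}{1-q}=z .$$
Thus $G_s\le g$. This also proves the second bound when $s>g$.

If $s\le g$, put $h=\delta+s\lambda$ and $\theta=1-h\ge\gamma-\lambda g>0$. The first term of (7) is at most $h/\lambda=\delta/\lambda+s$. In the second term, the indices $k\le s$ contribute at most $s$. For the remaining indices, use $q\le e^{-h}$ and
$$\sum_{k>s}\frac{e^{-hk}}k\le\int_{sh}^\infty\frac{e^{-u}}u\,du\le\int_{sh}^\infty\frac{du}{u(1+u)}=\log\Big(1+\frac1{sh}\Big). \tag{8}$$
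Adding the contributions proves the theorem. ∎

*Proof of Theorem 2.4.* The family is a union of $k$ chains. For each block, give weight $\omega_l/k$ to the model that deletes its last $l$ features, where $\omega_l\ge0$ and $\sum_{l=0}^b\omega_l=1$. By Lemma A.1, the coefficient for a pair of such models is
$$\frac{\sigma^2+\rho\min(l,l')/N}{\delta+\max(l,l')/N}\ \ \text{within a block},\qquad\frac{\sigma^2}{\delta+(l+l')/N}\ \ \text{across blocks}.$$
Since the weights are nonnegative,
$$P(w)\le\sum_{l,l'}\omega_l\omega_{l'}\frac{\sigma^2+\rho\min(l,l')/(kN)}{\delta+\max(l,l')/N}.$$
The right side is the nested error of Theorem 2.1, with $j_0=p-b$ and $\beta_j^2=\rho/(kN)$. Its minimizing weights are nonnegative. Substituting in (2) gives (4). ∎

*Proof of Corollary 2.5.* Put $x=g/s$. If $x\le1$, then $G_s\le g\le s\log(1+x)/\log2$. If $x>1$, then (1) gives
$$\delta+s\lambda\ge\frac sg(\delta+\lambda g)=\frac{s}{g(1+g)},$$
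so $1+1/(s(\delta+s\lambda))\le1+x+x^2\le(1+x)^2$. Theorem 2.3 then gives
$$G_s\le2s+2s\log(1+x)\le5s\log(1+x).$$

For the lower bound take $k=\min(s,\lceil g\rceil)$. We have $k\le p$, because $g<\gamma/\delta\le p$. Also $k\le1+g$, so $\delta+k\lambda\le\gamma/g$ by (1). Put $a=N(\delta+k\lambda)\ge1$. Using $2b\ge p/k$ and $a+1\le2a$, we bound (4) below by
$$\frac k2\log\Big(1+\frac{2b}{a+1}\Big)\ge\frac k2\log\Big(1+\frac g{2k}\Big).$$
If $k=s$, this is at least $\frac s4\log(1+x)$. Otherwise $g/(2k)\le1/2$, and it is at least $g/6\ge\frac s6\log(1+x)$. ∎

### A.3 Proof of Theorem 2.6

#### A.3.1 Proof sketch

The proof of Theorem 2.3 loses little when the nonzero jumps of $W_k$ at each step are nearly equal. For a chain, the jumps behave like exponential variables, which costs a factor of two. On $\mathcal N_s$, the surviving weight can be any function of the $s$ largest features drawn so far. We choose it so that a typical jump averages about $\sqrt s$ independent exponential variables.

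#### A.3.2 Detailed proof

The value for $s=1$ follows from (3), and $\overline c_s\le s$ follows from Theorem 2.3. For $k=s$, the sum (4) tends to $\frac s2\log(1+2\,\mathrm{SNR}/s^2)$, so $\underline c_s\ge s/2$. It remains to treat $\mathcal N_s$.

*The weights.* For $B\subseteq[p]$, let $j_a(B)$ be its $a$-th largest element, or $0$ if $|B|<a$. The smallest member of $\mathcal N_s$ containing $B$ is $B\cup[j_s(B)]$, and this set has the same $j_1,\dots,j_s$ as $B$. In particular, a member containing the $s$ largest elements of $B$ contains all of $B$. So the star number is at most $s$.

Let $t=\lceil\sqrt s\rceil$. Put $b_a=\{t(s-(t-1)/2)\}^{-1}$ for $s-t<a\le s$, and $b_a=0$ otherwise. Then $\sum_aab_a=1$. For $h\in(0,1)$ and $L=\log(1/h)$, define
$$\psi(x)=\frac1L\log\frac{\max(x,h)}h,\qquad F(B)=\sum_{a=1}^sab_a\,\psi\Big(1-\frac{j_a(B)}p\Big).$$
The linear system
$$\sum_{S'\in\mathcal N_s,\ S'\supseteq S}w_{S'}=F(S)\qquad(S\in\mathcal N_s)$$
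is triangular with unit diagonal, so it has a solution. These weights sum to $F(\varnothing)=1$, and they give $W_k=F(\{J_1,\dots,J_k\})$.

*The limit $n\to\infty$.* Write $J_l=p-\lfloor pU_l\rfloor$, with $U_l$ independent and uniform on $[0,1)$. For each fixed $k$, almost surely,
$$W_k\to V_k:=\sum_{a=1}^sab_a\,\psi(U_{a:k}).$$
Here $U_{a:k}$ is the $a$-th smallest of $U_1,\dots,U_k$, and equals $1$ if $a>k$.

We have $0\le W_{k+1}\le W_k\le1$. Moreover, $W_k=0$ once $s$ distinct draws satisfy $1-J_l/p\le h$. When $ph\ge2s$, each earlier draw supplies a new such feature with probability at least $h/2$. Hence $\Pr(W_k\ne0)\le\Pr(\mathrm{Bin}(k,h/2)<s)$, which is summable in $k$. Dominated convergence in (6) gives
$$P(w)\to\sum_{k\ge0}\mathbb E\big[\sigma^2V_k^2+r^2(V_k-V_{k+1})^2\big]. \tag{9}$$

*Bounding the limit.* First,
$$\sum_k\mathbb EV_k^2\le\sum_k\Pr(\mathrm{Bin}(k,h)<s)=s/h .$$
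Next fix $k$ and write $U_{(a)}=U_{a:k+1}$. The rank $i$ of $U_{k+1}$ is uniform on $[k+1]$ and independent of these order statistics. We have
$$V_k-V_{k+1}=\sum_{a=i}^sab_a\big[\psi(U_{(a+1)})-\psi(U_{(a)})\big].$$
The variables $e_a=a\log(U_{(a+1)}/U_{(a)})$, for $a\le k+1$, are independent standard exponentials. If $s>k+1$, extend them with further independent ones. With $Y=\sum_ab_ae_a$,
$$0\le V_k-V_{k+1}\le L^{-1}Y\,\mathbf 1\{i\le s\}\,\mathbf 1\{U_{(s+1)}>h\}.$$
Put $Q=s\,\mathbb EY^2$. The indices with $k+1\le1/h$ contribute at most $Q(1+L)/L^2$ to $\sum_k\mathbb E(V_k-V_{k+1})^2$.

For the other indices, $\Pr(i\le s)\le sh$, and Markov's inequality applied to $2^{-\mathrm{Bin}(k+1,h)}$ gives
$$\Pr(U_{(s+1)}>h)\le2^s(1-h/2)^{k+1}.$$
By Cauchy–Schwarz, their total contribution is at most
$$\frac{sh}{L^2}\,(\mathbb EY^4)^{1/2}\,2^{s/2}\sum_{k\ge0}(1-h/2)^{(k+1)/2}=O_s(L^{-2}).$$

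Choose $h=(\log\mathrm{SNR})^2/\mathrm{SNR}$. Then $L\sim\log\mathrm{SNR}$, and the limit in (9) is at most $r^2\{Q/L+O_s(L^{-2})\}$. Finally, $\mathbb EY^2=(\sum b_a)^2+\sum b_a^2$, so
$$\underline c_s\ge\frac1Q=\frac{(s-(t-1)/2)^2}{s(1+1/t)}\ge(s-t+1)\Big(1-\frac1t\Big)\ge(\sqrt s-1)^2 .\qquad∎$$

### A.4 Proof of Proposition 2.7

(a) Let $O$ be an independent Haar orthogonal matrix of order $n$. Then $(OX,Oy)$ has the same law as $(X,y)$. Put $e=y-X\hat\beta_S$. The fit on samples $T$ and features $S$ of the rotated data is
$$\hat\beta_S+\big((OX)_{T,S}\big)^+(Oe)_T .$$
It is square integrable because $|T|\ge|S|+2$.

Let $H$ act as the identity on the column space of $X_S$, and as minus the identity on its orthogonal complement. Replacing $O$ by $OH$ preserves the Haar law and changes the sign of the second term. The conditional mean of the fit given $(X,y)$ is therefore $\hat\beta_S$. Jensen's inequality proves (a).

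(b) By Lemma A.3, each $S\in\mathcal S$ is the least member containing some set of at most $s$ features. Hence $|\mathcal S|\le(p+1)^s$. Put $L_{SS'}=\langle\hat\beta_S-\beta,\hat\beta_{S'}-\beta\rangle$. The supremum in (b) is at most $M^2\max_{S,S'}|L_{SS'}-\mathbb EL_{SS'}|$.

Below, $c$ and $C$ are positive constants independent of $n$, $S$ and $S'$. Let $\Omega$ be the event that all singular values of $X$ lie in $[c\sqrt n,C\sqrt n]$ and $\|\varepsilon\|\le C\sqrt n$. Then $\Pr(\Omega^c)\le Ce^{-cn}$. On $\Omega$, the singular values of every $X_S$ lie in the same interval. The formula $X_S^+=(X_S^\top X_S)^{-1}X_S^\top$ then shows that $L_{SS'}$ is bounded and $Cn^{-1/2}$-Lipschitz in $(X,\varepsilon)$ on $\Omega$. Extend it to a function $\tilde L_{SS'}$ on the whole space with the same bounds.

We have $\|\hat\beta_S\|^2\le\|y\|^2\operatorname{tr}(X^\top X)^{-1}$, so $\mathbb EL_{SS'}^2$ grows at most polynomially in $n$. By Cauchy–Schwarz, $\mathbb E\tilde L_{SS'}-\mathbb EL_{SS'}\to0$ uniformly. Gaussian concentration bounds the probability that $\tilde L_{SS'}$ deviates from its mean by more than $u$ by $2e^{-cnu^2}$. A union bound over the polynomially many pairs proves (b). ∎

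### A.5 Proof of Theorem 2.8

#### A.5.1 Proof sketch

Interpolating models make the surviving weight drift between jumps. The mean drift is a multiple of $\gamma^{-k}$, whatever the family and weights. We remove it by choosing a test sequence orthogonal to $\gamma^{-k}$.

#### A.5.2 Detailed proof

Let $W_k=\sum_Sw_S\mu_S^{-k}\mathbf 1\{J_1,\dots,J_k\in S\}$, $m_k=\mathbb EW_k$ and $\Delta_k=W_k-W_{k+1}$. Lemma A.2 and $\gamma>1$ give
$$\bar P(w)\ge\sum_{k\ge0}\big(\sigma^2m_k^2+r^2\mathbb E\Delta_k^2\big). \tag{10}$$
Decompose $\Delta_k=A_k+B_k$, where
$$A_k=\sum_Sw_S(1-\mu_S^{-1})\mu_S^{-k}\,\mathbf 1\{J_1,\dots,J_k\in S\},$$
$$B_k=\sum_Sw_S\mu_S^{-k-1}\,\mathbf 1\{J_1,\dots,J_k\in S,\ J_{k+1}\notin S\}.$$
Only sets with $\mu_S=|S|/n$ contribute to $A_k$. Hence $\mathbb EA_k=\kappa\gamma^{-k}$, with $\kappa$ independent of $k$.

*Bounding $\mathbb EB_k$.* For $I\subseteq[k]$, let $C_I$ be the intersection of all members of $\mathcal S$ that contain $\{J_l:l\in I\}$, or $[p]$ if there are none. Put $Z_I=|C_I|/p$ and $Z=Z_{[k]}$.

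Given $J_1,\dots,J_k$, the variable $A_k$ is constant, and $B_k$ vanishes when $J_{k+1}\in C_{[k]}$. Writing $\mathbb E_k$ and $\mathrm{Var}_k$ for the conditional moments, we have $(\mathbb E_kB_k)^2\le(1-Z)\,\mathbb E_kB_k^2$. For $k\ge1$ we have $Z>0$, so this rearranges to
$$(\mathbb E_kB_k)^2\le\frac{1-Z}Z\,\mathrm{Var}_k(B_k)\le\frac{1-Z}Z\,\mathbb E_k\Delta_k^2 .$$
By Lemma A.3, $\mathbb E(1-Z)\le s/(k+1)$, and $C_{[k]}=C_I$ for some $|I|\le s$. For a fixed $I$, this equality requires the other $k-|I|$ draws to lie in $C_I$. Thus, for $k=xs$ with $x\ge10$,
$$\mathbb E\big[Z^{-1}\mathbf 1\{Z\le\tfrac12\}\big]\le\sum_{j\le s}\binom kj2^{-(k-j-1)}\le2\big(2ex\,2^{-x}\big)^s\le\frac2x .$$
It follows that $\mathbb E[(1-Z)/Z]\le4s/k$. By Cauchy–Schwarz,
$$(\mathbb EB_k)^2\le\frac{4s}k\,\mathbb E\Delta_k^2\qquad(k\ge k_0:=10s). \tag{11}$$

*The test sequence.* Put $h=\gamma-1+s/\mathrm{SNR}$. If $h>1/2$, the theorem follows from $\bar P\ge\sigma^2$. Otherwise let $\theta=1-h$ and
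$$\alpha=\frac{\gamma-\theta^2}{\theta(1-\theta)}\in[1,6].$$
Set $\varphi_k=1$ for $k<k_0$, and $\varphi_{k_0+l}=\alpha\theta^{2l}+(1-\alpha)\theta^l$ for $l\ge0$. The choice of $\alpha$ gives $\sum_{k\ge k_0}\varphi_k\gamma^{-k}=0$. Telescoping, with the terms in $\kappa$ cancelling, gives
$$1=\sum_{k<k_0}\mathbb E\Delta_k+\sum_{k\ge k_0}\varphi_k\,\mathbb EB_k+\sum_{k>k_0}(\varphi_{k-1}-\varphi_k)m_k .$$
We have $|\varphi_{k_0+l}|\le11\theta^l$ and $|\varphi_{k_0+l}-\varphi_{k_0+l+1}|\le17h\theta^l$. By Cauchy–Schwarz, (10), (11) and (8),
$$\frac1{\bar P(w)}\le\frac1{r^2}\Big(k_0+\sum_{k\ge k_0}\frac{4s\varphi_k^2}k\Big)+\frac1{\sigma^2}\sum_{k>k_0}(\varphi_{k-1}-\varphi_k)^2\le C\Big\{\frac{s+s\log(1+1/(sh))}{r^2}+\frac h{\sigma^2}\Big\}.$$
Substituting the value of $h$ and using $sh\ge s^2/\mathrm{SNR}$ completes the proof. ∎

### A.6 Standard facts

1. For an $n\times k$ standard Gaussian matrix $Z$ with $k\le n-2$, the diagonal entries of $(Z^\top Z)^{-1}$ are reciprocals of $\chi^2_{n-k+1}$ variables. Thus $\mathbb E\operatorname{tr}(Z^\top Z)^{-1}=k/(n-1-k)$.
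2. The singular values of $Z$ lie in $[\sqrt n-\sqrt k-u,\sqrt n+\sqrt k+u]$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001).
3. A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2K^2)}$.
4. For uniform order statistics $U_{(1)}<\dots<U_{(k)}$ and $U_{(k+1)}=1$, the variables $a\log(U_{(a+1)}/U_{(a)})$, $a\le k$, are independent standard exponentials (Rényi's representation).

### A.7 Auxiliary lemmas

**Lemma A.1.** *Under Assumption 1, for every $\beta$ and all weights summing to one,*
$$P(w)=\sum_{S,S'}w_Sw_{S'}\,\frac{\sigma^2+\sum_{j\notin S\cup S'}\beta_j^2}{1-|S\cap S'|/N}.$$

*Proof.* Put $I=S\cap S'$, $A=S\setminus S'$, $A'=S'\setminus S$ and $R=[p]\setminus(S\cup S')$. The vector $e=X_R\beta_R+\varepsilon$ is independent of $X_{S\cup S'}$. It is centred, and its coordinates are independent with variance $v=\sigma^2+\|\beta_R\|^2$.

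On $S$, the error $\hat\beta_S-\beta$ equals $X_S^+(X_{A'}\beta_{A'}+e)$, which is centred. Off $S$, it equals $-\beta$. In $\mathbb E\langle\hat\beta_S-\beta,\hat\beta_{S'}-\beta\rangle$, the coordinates in $A\cup A'$ therefore contribute zero, and those in $R$ contribute $\|\beta_R\|^2$.

Let $M$ and $M'$ be the rows of $X_S^+$ and $X_{S'}^+$ indexed by $I$. The coordinates in $I$ contribute
$$\mathbb E\big\langle M(X_{A'}\beta_{A'}+e),\ M'(X_A\beta_A+e)\big\rangle .$$
With $\Pi$ the projection onto the orthogonal complement of the columns of $X_I$, partitioned regression gives
$$M=X_I^+-X_I^+X_A(\Pi X_A)^+ .$$
So $M$ is even in $X_A$ and does not depend on $X_{A'}$, and symmetrically for $M'$. Changing the sign of $X_A$ or $X_{A'}$ removes every term except $v\,\mathbb E\operatorname{tr}(MM'^\top)$.

Given $X_I$, the matrices $M$ and $M'$ are independent. Each has conditional mean $X_I^+$, because $X_I^+X_A$ is centred and independent of $\Pi X_A$. By Fact 1, which also justifies the integrability of all terms, the contribution is $v|I|/(N-|I|)$. Adding $\sigma^2+\|\beta_R\|^2=v$ gives $vN/(N-|I|)$. ∎

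**Lemma A.2.** *Let $\gamma>0$ and $\mu_S\ge1$ be any numbers for which all denominators in (5) are positive. Put $W_k=\sum_Sw_S\mu_S^{-k}\mathbf 1\{J_1,\dots,J_k\in S\}$. Then the right side of (5) equals*
$$\sum_{k\ge0}\gamma^k\,\mathbb E\big[\sigma^2W_k^2+p\beta_{J_{k+1}}^2(W_k-W_{k+1})^2\big].$$

*Proof.* We have
$$W_k-W_{k+1}=\sum_Sw_S\mu_S^{-k}\mathbf 1\{J_1,\dots,J_k\in S\}\big(1-\mathbf 1_S(J_{k+1})/\mu_S\big).$$
Expand both squares and use independence. In the $k$-th term, the coefficient of $w_Sw_{S'}$ is the numerator in (5) multiplied by $\{\gamma|S\cap S'|/(p\mu_S\mu_{S'})\}^k$. Summing the geometric series proves the claim. ∎

Taking $\mu_S=1$ and $\gamma=p/N$ gives the expression in Lemma A.1.

**Lemma A.3.** *Let $\mathcal S$ have star number at most $s$.*

*(a) The probability that some $S\in\mathcal S$ contains $J_1,\dots,J_k$ and omits $J_{k+1}$ is at most $s/(k+1)$.*

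*(b) Every $A\subseteq[p]$ has a subset $B$, with $|B|\le s$, that is contained in exactly the same members of $\mathcal S$ as $A$.*

*Proof.* (a) Call $i\in[k+1]$ pivotal if some member omits $J_i$ and contains the other $k$ draws. The draws at pivotal indices are distinct and form a star, so at most $s$ indices are pivotal. By exchangeability, all indices are pivotal with the same probability.

(b) Take a minimal subset $B$ with this property. For each $j\in B$, some member contains $B\setminus\{j\}$ but not $B$. Hence $B$ is a star. ∎
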